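\documentclass[12pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bL}{\hat{\beta}_{\mathrm{L}}}
\newcommand{\bR}{\hat{\beta}_{\mathrm{R}}}
\newcommand{\lL}{\lambda_{\mathrm{L}}}
\newcommand{\lR}{\lambda_{\mathrm{R}}}
\newcommand{\hd}{\hat{\delta}}
\newcommand{\SE}{\Sigma_{n,E}}

\title{Lasso--Ridge Refitting: A Short Proof of the Pointwise Prediction Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The Lasso--Ridge estimator adds to the Lasso a ridge fit of its residuals on the equicorrelation set. \citet{liu2025} proved a pointwise lower bound on the resulting gain in prediction, using a Neumann series, a sign-preservation lemma and a spectral decomposition. We show that these steps can be replaced by one application of \(2|ab|\le a^2+b^2\) to the ridge normal equations. The proof takes a few lines and involves no matrix inverse, no eigenvalues and no information about signs. It gives the theorem in full and improves one of its two constants, after which both are optimal.

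\section{Introduction}
In sparse linear regression with many predictors, the Lasso \citep{tibshirani1996} selects variables and estimates their coefficients through a single \(\ell_1\) penalty. That penalty also shrinks the selected coefficients, so a second fitting stage is often added. Examples include least squares on the selected model \citep{belloni2013}, the Relaxed Lasso \citep{meinshausen2007}, and the boosted and sign-consistent procedures studied by \citet{chzhen2019}.

\citet{liu2025} proposed a ridge regression \citep{hoerl1970} of the Lasso residuals as the second stage. The main result of that paper, its Theorem~4.1, compares the prediction errors of the two stages for every value of the noise. Nearly all the work in its proof goes into bounding the \(\ell_1\) norm of the ridge correction by its squared Euclidean norm, and this is done by first determining the sign of each coordinate. A later analysis \citep{liu2026a} avoids the signs and obtains a different bound by diagonalizing the selected Gram matrix. General quadratic penalties are treated in \citet{liu2026b}, where the noise is controlled in expectation.

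Our starting point is that the normal equations need not be solved. They have the form \(Ad=c\), where \(d\) is the correction, \(A\) is symmetric, and every \(|c_i|\) equals the Lasso tuning parameter. Take absolute values in the \(i\)th equation, multiply by \(|d_i|\), and sum over \(i\). One side becomes a multiple of \(\|d\|_1\), and the other is at most \(\|A\|_\infty\|d\|_2^2\). This observation leads to the following contributions:
\begin{enumerate}
\item We give a short, self-contained proof of Theorem~4.1 of \citet{liu2025}, in which a one-line inequality takes the place of five lemmas.
\item The same proof covers every positive ridge parameter and every design, and it gives the best constants in a bound of the original form.
\end{enumerate}

\section{Preliminaries}
\subsection{Notation and Model Assumptions}
The symbols \(\|\cdot\|_1\), \(\|\cdot\|_2\) and \(\|\cdot\|_\infty\) have their usual meaning for vectors. For a matrix, \(\|A\|_\infty=\max_i\sum_j|A_{ij}|\), with value \(0\) if the matrix is empty. A subscript \(S\subseteq\{1,\dots,p\}\) selects columns of a matrix or entries of a vector, and the subscript \(-S\) selects the remaining ones. The data satisfy
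\[
y=X\beta^0+\varepsilon,\qquad X\in\mathbb{R}^{n\times p},\quad \beta^0\in\mathbb{R}^p,\quad \varepsilon\in\mathbb{R}^n,
\]
and we measure the noise by
\[
Z\coloneqq\Big\|\frac1nX^\top\varepsilon\Big\|_\infty .
\]
Except in Corollary~\ref{cor:prob}, both \(X\) and \(\varepsilon\) are arbitrary.

\subsection{The Lasso Estimator and Its Equicorrelation Set}
For \(\lL>0\), fix any Lasso solution
\[
\bL\in\underset{\beta\in\mathbb{R}^p}{\arg\min}\Big\{\frac1{2n}\|y-X\beta\|_2^2+\lL\|\beta\|_1\Big\}.
\]
\begin{definition}\label{def:E}
The \emph{equicorrelation set} and its \emph{Gram matrix} are
\[
E\coloneqq\Big\{j:\Big|\frac1nX_j^\top(y-X\bL)\Big|=\lL\Big\},
\qquad
\SE\coloneqq\frac1nX_E^\top X_E .
\]
\end{definition}
\begin{remark}\label{rem:support}
If \(\hat\beta_{\mathrm{L},j}\ne0\), the \(j\)th partial derivative of the Lasso objective exists at \(\bL\) and vanishes, which gives \(j\in E\). Thus \(\bL\) is zero outside \(E\).
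\end{remark}

\section{Definition of the Lasso--Ridge Estimator}
Let \(\lR>0\); this parameter may depend on the data. The estimator of \citet{liu2025} is \(\bR=\bL+\hd\), where
\begin{equation}\label{eq:def}
\hd=\underset{\delta\in\mathbb{R}^p,\ \delta_{-E}=0}{\arg\min}\Big\{\frac1{2n}\|y-X\bL-X\delta\|_2^2+\frac{\lR}{2}\|\delta\|_2^2\Big\}.
\end{equation}
The objective is strongly convex, so \(\hd\) is well defined. By Remark~\ref{rem:support}, \(\bR\) is also the minimizer of \(\frac1{2n}\|y-X\beta\|_2^2+\frac{\lR}2\|\beta-\bL\|_2^2\) subject to \(\beta_{-E}=0\). We study the \emph{prediction gain}
\[
G\coloneqq\frac1{2n}\|X\bL-X\beta^0\|_2^2-\frac1{2n}\|X\bR-X\beta^0\|_2^2 .
\]

\section{Theoretical Results}
\subsection{Improvement in Prediction}
\begin{theorem}[Pointwise Bound on the Prediction Gain]\label{thm:main}
For all \(\lL,\lR>0\),
\begin{equation}\label{eq:general}
G\ge\Big(\lR-\frac{\lR+\|\SE\|_\infty}{\lL}\,Z\Big)\|\hd\|_2^2 .
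\end{equation}
In particular, if \(\lR\ge2\|\SE\|_\infty\), then
\begin{equation}\label{eq:main}
G\ \ge\ \frac{\lR}{2\lL}(2\lL-3Z)\|\hd\|_2^2\ \ge\ \frac{\lR}{2\lL}(\lL-3Z)\|\hd\|_2^2\eqqcolon R .
\end{equation}
\end{theorem}
Theorem~4.1 of \citet{liu2025} is the assertion that \(G\ge R\) when \(\lR>2\|\SE\|_\infty\), so it is contained in \eqref{eq:main}. The complete proof is in the appendix. The factor \(2\) in front of \(\lL\) halves the Lasso tuning parameter required in Corollary~4.2 of that paper.

\begin{corollary}[Improvement with High Probability]\label{cor:prob}
Let \(X\) be fixed with \(\|X_j\|_2^2=n\) for all \(j\), let \(\varepsilon\sim N(0,\sigma^2I_n)\) with \(\sigma>0\), and let \(\alpha\in(0,1)\). If \(\lL\ge\frac32\sigma\sqrt{2\log(2p/\alpha)/n}\) and \(\lR\ge2\|\SE\|_\infty\), then
\[
P\big(\|X\bR-X\beta^0\|_2\le\|X\bL-X\beta^0\|_2\big)\ge1-\alpha .
\]
\end{corollary}

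\subsection{Relation to Earlier Proofs}
Our proof has two parts. One expands a square and applies H\"older's inequality, and this part is not new. The reduction to \(\|\hd\|_1\) appears in \citet{chzhen2019} and \citet{liu2025}. The exact expansion, which accounts for the factor \(2\), appears in \citet[eq.~(3.3)]{liu2026a} and \citet[eqs.~(5.1) and (5.5)]{liu2026b}.

The simplification lies in the other part, the inequality
\begin{equation}\label{eq:norm}
\lL\|\hd\|_1\le\big(\lR+\|\SE\|_\infty\big)\|\hd\|_2^2 .
\end{equation}
\citet{liu2025} proves its consequence \(\lL\|\hd\|_1\le\frac32\lR\|\hd\|_2^2\), for \(\lR>2\|\SE\|_\infty\), through Lemmas~A.1, A.2, A.4, A.5 and~A.6 of that paper. There the correction is written with a matrix inverse, and a Neumann series identifies its signs. The signs turn \(\|\hd\|_1\) into a quadratic form, which is compared with \(\|\hd\|_2^2\) in an eigenbasis. Finally, the largest eigenvalue is bounded by the largest absolute row sum. Our Lemma~\ref{lem:key} uses only the elementary estimate behind that last step, familiar from Schur's test \citep{schur1911}. Applied directly to the normal equations, it makes all the preceding steps unnecessary.

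The closest later result is Theorem~3 of \citet{liu2026a}, which already does without sign preservation and allows every \(\lR>0\). With \(M\) the largest eigenvalue of \(\SE\), it states that
\begin{equation}\label{eq:later}
G\ge\lL^2|E|\,\frac{M+2\lR}{2(M+\lR)^2}-\frac{\lL|E|}{\lR}\Big\|\frac1nX_E^\top\varepsilon\Big\|_\infty .
\end{equation}
After expanding the square, its proof inverts \(\SE+\lR I\), diagonalizes \(\SE\), minimizes a rational function over the spectrum, and bounds the noise term by Cauchy--Schwarz and the norm of the inverse. None of these operations is needed here. Further estimates lead from \eqref{eq:later} to \(G\ge R\) when \(3Z\le\lL\). For large noise, however, the right side of \eqref{eq:later} can fall below \(R\), as the next section shows.

\section{A Worked Example}
Take \(n=p=1\), \(X=1\), \(\beta^0>\lL\) and \(\varepsilon\ge0\). Then \(\bL=y-\lL\), \(\SE=1\), \(Z=\varepsilon\) and \(\hd=\lL/(1+\lR)\). Hence
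\[
G=(\lL-\varepsilon)\hd-\frac12\hd^2
=\frac{\lR}{2\lL}\Big\{\Big(2+\frac1{\lR}\Big)\lL-\Big(2+\frac2{\lR}\Big)Z\Big\}\hd^2 .
\]
Suppose that constants \(a\) and \(b\) satisfy \(G\ge\frac{\lR}{2\lL}(a\lL-bZ)\|\hd\|_2^2\) whenever \(\lR>2\|\SE\|_\infty\). Setting \(\varepsilon=0\) and letting \(\lR\to\infty\) gives \(a\le2\). Letting \(\varepsilon\to\infty\) and then \(\lR\downarrow2\) gives \(b\ge3\). Both constants in the first inequality of \eqref{eq:main} are therefore optimal.

For \(\lL=1\) and \(\lR=\varepsilon=3\), we have \(R=-24/32\), while the right side of \eqref{eq:later} is \(-25/32\).

\section{Conclusion and Further Questions}
The pointwise bound for Lasso--Ridge refitting follows from the ridge normal equations and the size of the residual correlations on \(E\). Sign preservation is useful for interpreting the estimator, but the bound does not depend on it. In fact, the proof applies unchanged to the correction \eqref{eq:def} of any initial vector, on any set of columns whose residual correlations are at least \(\lL\) in absolute value. It would be of interest to study the size of the resulting gain for other first stages, such as Lasso algorithms stopped before convergence.

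\appendix
\section*{Appendix}
\section{A Technical Lemma}
\begin{lemma}[Comparison of Norms]\label{lem:key}
Let \(A\) be a real symmetric matrix and \(d\) a vector with \(|(Ad)_i|\ge\lambda\) for every \(i\). Then \(\lambda\|d\|_1\le\|A\|_\infty\|d\|_2^2\).
\end{lemma}
\begin{proof}
Multiply \(\lambda\le\sum_j|A_{ij}||d_j|\) by \(|d_i|\) and sum over \(i\). Using symmetry for the equality, we get
\[
\lambda\|d\|_1\le\sum_{i,j}|A_{ij}||d_i||d_j|
\le\sum_{i,j}|A_{ij}|\frac{d_i^2+d_j^2}{2}
=\sum_id_i^2\sum_j|A_{ij}|
\le\|A\|_\infty\|d\|_2^2 .\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}
\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
If \(E=\emptyset\), then \(\hd=0\) and \(G=0\), so there is nothing to prove. Otherwise, the normal equations of \eqref{eq:def} are
\begin{equation}\label{eq:normal}
\lR\hd_E=\frac1nX_E^\top(y-X\bR).
\end{equation}
Adding \(\SE\hd_E\) to both sides gives \((\SE+\lR I)\hd_E=\frac1nX_E^\top(y-X\bL)\). By the definition of \(E\), every entry of this vector has absolute value \(\lL\). Lemma~\ref{lem:key} with \(A=\SE+\lR I\) therefore yields \eqref{eq:norm}:
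\[
\lL\|\hd\|_1\le\big(\lR+\|\SE\|_\infty\big)\|\hd\|_2^2 .
\]
Now put \(u=X\beta^0-X\bR=(y-X\bR)-\varepsilon\). By \eqref{eq:normal} and \(\hd_{-E}=0\),
\[
G=\frac{\|u+X\hd\|_2^2-\|u\|_2^2}{2n}
\ge\frac1nu^\top X\hd
=\lR\|\hd\|_2^2-\frac1n\varepsilon^\top X\hd
\ge\lR\|\hd\|_2^2-Z\|\hd\|_1 .
\]
The last two displays give \eqref{eq:general}. If \(\lR\ge2\|\SE\|_\infty\), then \(\lR+\|\SE\|_\infty\le\frac32\lR\), and \eqref{eq:main} follows.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:prob}}
\begin{proof}
Each \(X_j^\top\varepsilon/n\) has law \(N(0,\sigma^2/n)\). For \(t=\sigma\sqrt{2\log(2p/\alpha)/n}\), the Gaussian tail bound and a union bound give \(P(Z>t)\le2p\,e^{-nt^2/(2\sigma^2)}=\alpha\). On the event \(Z\le t\) we have \(3Z\le2\lL\), so \(G\ge0\) by \eqref{eq:main}.
\end{proof}

\end{document}
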